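\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sR}{\mathsf R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of Gaussian Mixture Score Approximation in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gao, Li, Shi and Zhou that ReLU--ReQU networks of polylogarithmic complexity approximate the score of a Gaussian mixture Ornstein--Uhlenbeck model in \(L^p(p_t)\), uniformly in time. The network evaluates the closed-form score, using repeated squaring for both exponentials and reciprocals. The proof has two elementary lemmas and one accuracy parameter, and it quotes no approximation theorem. It also gives stronger bounds. The depth is logarithmic, the width is linear in the dimension plus the number of components, and the weights are bounded independently of the accuracy and the noise level. The error is controlled at every point of space, so one network serves all \(p\). As a consequence, we recover the same authors' residual approximation of the probability flow.
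\end{abstract}

{\textbf{Keywords and phrases:} Diffusion Model; Score Approximation; Gaussian Mixture Model; ReQU Network; Repeated Squaring.}

\section{Introduction}
\label{sec:intro}

This paper concerns the size of a neural network that approximates the score of a diffusion model. Such a model turns data into noise through a family of densities \(\{p_t\}_{t\in[0,T]}\) and generates samples by running the evolution backward~\cite{ho,song}. The backward dynamics are driven by the score \(\nabla_{\bm x}\log p_t\). A bound on the cost of representing this field is therefore the starting point for bounds on the cost of representing a sampler.

Gao, Li, Shi and Zhou~\cite{gao} carry out this program for an isotropic Gaussian mixture model (GMM) under an Ornstein--Uhlenbeck (OU) process. Let the mixture have \(K\) components of variance \(\sigma^2\) in \(\mathbb R^d\). For \(0<\varepsilon<1/2\), put
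\begin{equation}
\label{eq:N}
N\coloneqq 2+d+K+\varepsilon^{-1}+\sigma+\sigma^{-1},
\qquad \ell\coloneqq1+\log N.
\end{equation}
Their main approximation theorem~\cite[Theorem~1]{gao} provides a time-conditioned network whose \(L^p(p_t)\) error is \(O(\varepsilon)\) for every \(t\in[0,T]\). Its depth \(Q\), width \(G\), sparsity \(S\) and parameter bound \(B\) satisfy
\begin{equation}
\label{eq:old}
\begin{aligned}
Q&\le C(\log K+\ell^2), & G&\le CK(d+\ell^3),\\
S&\le C\bigl[Kd+(d+K)(\log K+\ell^4)\bigr],\qquad & B&\le CN^{11+2/p}.
\end{aligned}
\end{equation}
The proof uses eight lemmas and imports two ReLU approximation results from~\cite{oko}. The weights of its reciprocal module grow with the accuracy, so several tolerances and a logit cutoff must be tuned and followed through the construction.

Our starting point is that the hypothesis class already multiplies exactly. With \(J\) squarings one reaches the exponent \(n=2^J\), and hence the approximations
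\[
e^{-a}\approx(1-a/n)_+^n,
\qquad
\frac1{1-y}\approx(1+y)(1+y^2)(1+y^4)\cdots(1+y^{n/2}).
\]
Both have constant width and bounded weights, and the first is accurate on the whole half-line \(a\ge0\). Losing a power of \(N\) in the error analysis costs only a constant factor in depth. We can therefore use the same \(n\) everywhere and estimate crudely.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the theorem of~\cite{gao} from first principles and improve~\eqref{eq:old} to depth \(O(\log N)\), width \(O(d+K)\), sparsity \(O(Kd+(d+K)\log N)\) and bounded weights (Theorem~\ref{thm:main}).
\item We add two supplements, neither of which is needed for that proof. The number of ReQU layers can be made constant within the budget~\eqref{eq:old} (Proposition~\ref{prop:few}). The flow approximation theorem of~\cite{gao} follows with \(\lceil T/\varepsilon\rceil\) residual blocks (Theorem~\ref{thm:flow}).
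\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} identifies the sources of our tools, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:score} states the main theorem and Section~\ref{sec:flow} applies it to flow maps. The full proof of the main theorem is Appendix~\ref{app:main}. Appendices~\ref{app:few} and~\ref{app:flow} prove the supplements.

\section{Related Work}
\label{sec:related}

\paragraph{Score approximation.}
Network bounds for scores are known under smoothness or low-dimensionality assumptions~\cite{oko,chen,yakovlev} and for compactly supported data~\cite{mu}. The construction in~\cite{mu} also passes through a softmax, built from ReLU approximants. The closest work is~\cite{gao}, which contains the only earlier proof of~\eqref{eq:old} that we know. We keep its order of computation: time coefficients, affine logits, subtraction of the largest logit, and normalization. We replace its scalar modules and its error and complexity analysis.

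\paragraph{Arithmetic by neural networks.}
Exact ReQU representations of products and polynomials are developed in~\cite{li}, and their approximate ReLU counterparts in~\cite{yarotsky,telgarsky}. Our reciprocal is Goldschmidt's iteration~\cite{goldschmidt}. Kidger and Lyons~\cite{kidger} use this recursion in networks with square activation and, as we do, treat neurons as registers. ReQU networks for matrix inversion appear in~\cite{lei}.

\paragraph{Softmax from additions and multiplications.}
Computing a softmax by repeated squaring followed by an iterative reciprocal is standard in secure multiparty computation; see~\cite[Section~4.3]{guo} and~\cite{knott}. The inequality we use for \((1-a/n)^n\) is classical~\cite[\S12.2]{ww}. None of these scalar devices is new. Our contribution is to show that they give the whole theorem directly, with better bounds.

\section{Theoretical Setup}
\label{sec:setup}

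We work in the setting of~\cite{gao}. The forward process is
\[
\mathrm d\bm X_t=-\beta_t\bm X_t\,\mathrm dt+\sqrt{2\beta_t}\,\mathrm d\bm B_t,
\qquad \bm X_0\sim p_0,\quad t\in[0,T].
\]

\begin{assumption}
\label{ass:schedule}
The schedule is smooth. On \([0,T]\) it satisfies \(0<\underline\beta\le\beta_t\le\overline\beta\) and \(|\partial_t^j\beta_t|\le C_\beta\) for all \(j\ge1\), where \(C_\beta\ge1\). Write \(\beta_*\coloneqq\max\{\overline\beta,C_\beta\}\).
\end{assumption}

\begin{assumption}
\label{ass:gmm}
The initial law is \(p_0=\sum_{k=1}^K\pi_k\mathcal N(\bm\mu_k,\sigma^2\bm I_d)\), with \(\sigma>0\) and positive weights summing to one. Write \(\pi_{\min}\coloneqq\min_k\pi_k\) and \(\mu_{\max}\coloneqq\max_k\norm{\bm\mu_k}_2\).
\end{assumption}

Define
\[
I(t)\coloneqq\int_0^t\beta_u\,\mathrm du,\qquad
m_t\coloneqq e^{-I(t)},\qquad
s_t^2\coloneqq1+(\sigma^2-1)m_t^2,\qquad
r_t\coloneqq s_t^{-2}.
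\]
Given \(\bm X_0\), the variable \(\bm X_t\) has law \(\mathcal N(m_t\bm X_0,(1-m_t^2)\bm I_d)\). Hence \(p_t=\sum_k\pi_k\mathcal N(m_t\bm\mu_k,s_t^2\bm I_d)\), and the score has the following familiar form.

\begin{proposition}
\label{prop:score}
Let \(b_k\coloneqq\log\pi_k+r_tm_t\bigl(\bm\mu_k^\top\bm x-\tfrac12m_t\norm{\bm\mu_k}_2^2\bigr)\) and \(\gamma_k\coloneqq e^{b_k}/\sum_je^{b_j}\). Then
\begin{equation}
\label{eq:score}
\nabla_{\bm x}\log p_t(\bm x)=r_t\Bigl(m_t\sum_{k=1}^K\gamma_k\bm\mu_k-\bm x\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Expanding the squares in the Gaussian densities gives
\[
p_t(\bm x)=(2\pi s_t^2)^{-d/2}e^{-r_t\norm{\bm x}_2^2/2}\sum_ke^{b_k}.
\]
Take the logarithm and differentiate.
\end{proof}

\section{Approximation Theory for the Score}
\label{sec:score}

\subsection{Hypothesis class}

Write \(z_+=\max\{z,0\}\). A ReLU--ReQU network of depth \(q\) is a map
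\[
\bm y\mapsto\bm W_q\varrho_q\bigl(\bm W_{q-1}\cdots\varrho_1(\bm W_0\bm y+\bm a_1)\cdots+\bm a_q\bigr),
\]
where each \(\varrho_i\) applies either the ReLU \(z_+\) to all coordinates or the ReQU \(z_+^2\) to all coordinates. As in~\cite{gao}, the network belongs to \(\mathcal F(Q,G,S,B)\) if \(q\le Q\), every hidden layer has at most \(G\) neurons, at most \(S\) weights and biases are nonzero, and all of them are at most \(B\) in absolute value.

\subsection{Main approximation theorem}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:schedule} and~\ref{ass:gmm} hold, let \(0<\varepsilon<1/2\), and define \(N\) by~\eqref{eq:N}. There is a network \(\widehat{\bm s}\in\mathcal F(Q,G,S,B)\) with
\begin{equation}
\label{eq:new}
\begin{aligned}
Q&\le c\log N, & G&\le c(d+K),\\
S&\le c\bigl[Kd+(d+K)\log N\bigr],\qquad &
B&\le c\bigl(\beta_*+\mu_{\max}^2+\log\pi_{\min}^{-1}\bigr),
\end{aligned}
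\end{equation}
where \(c\) is an absolute constant, such that
\begin{equation}
\label{eq:pointwise}
\norm{\widehat{\bm s}(\bm x,t)-\nabla_{\bm x}\log p_t(\bm x)}_2\le CN^{-3}(1+\norm{\bm x}_2)
\qquad\text{for all }(\bm x,t)\in\mathbb R^d\times[0,T].
\end{equation}
Moreover, for every \(p\in[1,\infty)\),
\begin{equation}
\label{eq:Lp}
\sup_{t\in[0,T]}\Bigl(\mathbb E_{\bm X_t\sim p_t}\norm{\widehat{\bm s}(\bm X_t,t)-\nabla_{\bm x}\log p_t(\bm X_t)}_2^p\Bigr)^{1/p}\le C_p\,\varepsilon.
\end{equation}
Here \(C\) depends only on \(T,\beta_*,\mu_{\max}\), and \(C_p\) only on these and \(p\).
\end{theorem}

\begin{proof}[Outline of the proof]
Appendix~\ref{app:main} gives the details. In~\eqref{eq:score}, replace \(I\) by the positive part of its Taylor polynomial of degree \(J\), and replace every exponential and reciprocal by \(J\) squaring steps. The resulting formula involves only affine maps, products and maxima, so a network computes it exactly. Its error is \(O\bigl(N^92^{-J}(1+\norm{\bm x}_2)\bigr)\). Take \(J=\lceil12\log_2N\rceil\) and integrate.
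\end{proof}

\begin{remark}
Each bound in~\eqref{eq:new} implies its counterpart in~\eqref{eq:old}, since \(\log N\le\ell\) and \(d+K\le K(d+\ell^3)\). The constants in~\cite{gao} may depend on \(p\), \(T\), the schedule constants, \(\pi_{\min}^{-1}\) and \(\mu_{\max}\), and ours depend on nothing else. Thus Theorem~\ref{thm:main} contains~\cite[Theorem~1]{gao}.
\end{remark}

Our network has \(O(\log N)\) ReQU layers, which the class allows. A remark in~\cite{gao} records that the network built there has only boundedly many, a fact used in its discussion of Lipschitz budgets. This property is not part of the theorem, but it can be retained within~\eqref{eq:old}.

\begin{proposition}
\label{prop:few}
Under the hypotheses of Theorem~\ref{thm:main}, estimates~\eqref{eq:pointwise} and~\eqref{eq:Lp} also hold for a network with an absolute constant number of ReQU layers and
\[
Q\le C\log^2N,\quad G\le C(d+K),\quad S\le C\bigl[Kd+(d+K)\log^2N\bigr],\quad B\le CN^2,
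\]
where \(C\) depends only on \(T,\beta_*,\mu_{\max}\) and \(\pi_{\min}\).
\end{proposition}

The proof is in Appendix~\ref{app:few}.

\section{Flow Approximation by Residual Compositions}
\label{sec:flow}

The pointwise estimate~\eqref{eq:pointwise} can be inserted directly into Euler's method. Let \(\beta_t\equiv\beta>0\), and let \(\Phi_{t\leftarrow T}\) be the flow of the probability-flow velocity
\[
\bm v(\bm x,t)=-\beta\bigl(\bm x+\nabla_{\bm x}\log p_t(\bm x)\bigr).
\]
This flow transports \(p_T\) to \(p_t\)~\cite{song}. With \(D_0=\max_{i,j}\norm{\bm\mu_i-\bm\mu_j}_2\), the stability profile of~\cite{gao} and its integral are
\[
L(t)\coloneqq\beta\bigl(|1-r_t|+\tfrac14r_t^2m_t^2D_0^2\bigr),
\qquad
\Lambda_T\coloneqq\int_0^TL(t)\,\mathrm dt.
\]
Let \(\mathrm{Clip}_\rho\) denote the Euclidean projection onto \([-\rho,\rho]^d\).

\begin{theorem}
\label{thm:flow}
Let Assumption~\ref{ass:gmm} hold, let \(\beta_t\equiv\beta>0\), and fix \(p\in[1,\infty)\). There are constants \(C,C'\), depending only on \(p,\beta,T\) and the mixture, with the following property. For \(0<\varepsilon<1/2\), take \(\widehat{\bm s}\) from Theorem~\ref{thm:main}. Set \(M=\lceil T/\varepsilon\rceil\), \(h=T/M\), \(t_k=T-kh\), \(\rho=1+C'\sqrt{1+\log\varepsilon^{-1}}\), and
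\[
\Psi_k(\bm x)\coloneqq\mathrm{Clip}_\rho\bigl(\bm x+h\beta(\bm x+\widehat{\bm s}(\bm x,t_{k-1}))\bigr).
\]
Then
\[
\Bigl(\mathbb E_{\bm X_T\sim p_T}\norm{\Psi_M\circ\cdots\circ\Psi_1(\bm X_T)-\Phi_{0\leftarrow T}(\bm X_T)}_2^p\Bigr)^{1/p}\le Ce^{\Lambda_T}\varepsilon.
\]
\end{theorem}

The proof is in Appendix~\ref{app:flow}.

\begin{remark}
Fixing the time input moves one column of \(\bm W_0\) into the bias. Each \(\widehat{\bm s}(\cdot,t_k)\) therefore obeys~\eqref{eq:new}, with \(B\) multiplied by \(1+T\). This recovers~\cite[Theorem~3]{gao} and removes the factor \(\sqrt{1+\log\varepsilon^{-1}}\) from its block count.
\end{remark}

\section{Conclusion}

In the GMM--OU model, a ReLU--ReQU network can evaluate the score formula by a Taylor polynomial and repeated squaring. This gives the known approximation theorem with a shorter proof, a smaller network and a global error bound. The argument uses the closed form of the score and the derivative bounds on the schedule. Like~\cite{gao}, it proves that a good network exists and does not address whether training finds it.

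\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first turn formulas made of products and maxima into networks. We then define three scalar approximants and substitute them into~\eqref{eq:score}.

\subsection{Products and maxima}

A \emph{circuit} is a sequence of layers of gates, with the inputs as layer \(0\). Each gate forms two affine functions \(u,v\) of the values in the preceding layer and returns \(uv\) or \(\max\{u,v\}\). All gates in a layer use the same operation, and the last layer is the output. The \emph{size} is the number of gates plus the number of nonzero coefficients, including constant terms. In a layer of either kind, one gate can evaluate an affine function or carry a value forward, because \(u=u\cdot1=\max\{u,u\}\).

\begin{lemma}
\label{lem:circuit}
A circuit with \(Q\) layers, at most \(G\) gates per layer, size \(S\), and coefficients bounded by \(B\ge1\) computes a function in \(\mathcal F(Q,4G,16S,2B)\).
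\end{lemma}

\begin{proof}
Replace each gate by four neurons with preactivations \(\pm u\pm v\), using
\begin{align*}
4uv&=(u+v)_+^2+(-u-v)_+^2-(u-v)_+^2-(v-u)_+^2,\\
2\max\{u,v\}&=(u+v)_+-(-u-v)_++(u-v)_++(v-u)_+.
\end{align*}
Absorb these linear combinations into the next weight matrix. Each nonzero coefficient produces at most \(4\cdot4\) nonzero parameters, and each output gate produces four. All are bounded by \(2B\).
\end{proof}

\subsection{Three scalar approximants}

For an integer \(J\ge1\), put \(n=2^J\) and \(c_j=I^{(j)}(0)/j!\), and define
\[
\sP(t)\coloneqq\Bigl(\sum_{j=1}^Jc_jt^j\Bigr)_+,\qquad
\sE(a)\coloneqq\Bigl(1-\frac an\Bigr)_+^n,\qquad
\sR(z)\coloneqq\frac1{N^2}\sum_{i=0}^{n-1}\Bigl(1-\frac z{N^2}\Bigr)^i.
\]

\begin{lemma}
\label{lem:scalar}
Each of \(\sP,\sE,\sR\) is computed by a circuit with \(J+1\) layers, at most two gates per layer, and coefficients bounded by \(\beta_*\). Moreover:
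\begin{itemize}
\item[\rm(a)] \(\sP(t)\ge0\) and \(|\sP(t)-I(t)|\le\beta_*e^{2T}/n\) for \(0\le t\le T\);
\item[\rm(b)] \(0\le\sE(a)\le1\) and \(|\sE(a)-e^{-a}|\le1/n\) for \(a\ge0\);
\item[\rm(c)] \(|1-z\sR(z)|\le N^4/n\) for \(N^{-2}\le z\le N^2\).
\end{itemize}
\end{lemma}

\begin{proof}
(a) Starting from \(h=0\), apply \((h,t)\mapsto(t(h+c_j),t)\) for \(j=J,\dots,1\), and then take \(\max\{h,0\}\). We have \(I(0)=0\) and \(|I^{(j)}|\le\beta_*\) for \(j\ge1\). The Taylor remainder is thus at most
\[
\beta_*\frac{T^{J+1}}{(J+1)!}=\frac{\beta_*}{2n}\frac{(2T)^{J+1}}{(J+1)!}\le\frac{\beta_*e^{2T}}n.
\]
Since \(I\ge0\), taking the positive part does not increase the error.

(b) Compute \(\max\{1-a/n,0\}\) and square it \(J\) times. The inequality \(1+y\le e^y\) gives \(0\le\sE(a)\le e^{-a}\). For \(a\le n\), the same inequality and Bernoulli's inequality give
\[
e^a\sE(a)\ge(1+a/n)^n(1-a/n)^n=(1-a^2/n^2)^n\ge1-a^2/n.
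\]
For \(a>n\), the bound \(e^a\sE(a)\ge1-a^2/n\) holds because its right side is negative. Hence \(e^{-a}-\sE(a)\le a^2e^{-a}/n\le1/n\).

(c) Let the first layer compute \((h,y)=(N^{-2},1-z/N^2)\), and apply \((h,y)\mapsto(h(1+y),y^2)\) a total of \(J\) times. Each step doubles the number of terms in the geometric sum, so the final \(h\) is \(\sR(z)\). On the stated interval,
\[
0\le1-z\sR(z)=(1-z/N^2)^n\le e^{-n/N^4}\le N^4/n.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}
\label{app:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take \(J=\lceil12\log_2N\rceil\), so that \(n\ge N^{12}\). Define successively
\begin{equation}
\label{eq:network}
\begin{gathered}
\widehat m=\sE(\sP(t)),\qquad
\widehat z=1+(\sigma^2-1)\widehat m^2,\qquad
\widehat r=\sR(\widehat z),\\
\widehat b_k=\log\pi_k+\widehat r\,\widehat m\bigl(\bm\mu_k^\top\bm x-\tfrac12\widehat m\norm{\bm\mu_k}_2^2\bigr),\qquad
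\widehat w_k=\sE\bigl(\max_j\widehat b_j-\widehat b_k\bigr),\\
\widehat Z=\sum_k\widehat w_k,\qquad
\widehat\gamma_k=\widehat w_k\sR(\widehat Z),\qquad
\widehat{\bm s}=\widehat r\Bigl(\widehat m\sum_k\widehat\gamma_k\bm\mu_k-\bm x\Bigr).
\end{gathered}
\end{equation}

\emph{Complexity.}
Evaluate~\eqref{eq:network} in the order written, running the \(K\) copies of \(\sE\) side by side and carrying forward the values needed later. This takes five stages of \(J+1\) layers, \(\lceil\log_2K\rceil\le J\) layers of pairwise maxima, and a bounded number of further layers. Every layer has \(O(d+K)\) gates. The two layers that form \(\bm\mu_k^\top\bm x\) and \(\sum_k\widehat\gamma_k\bm\mu_k\) have size \(O(Kd)\), and every other layer has size \(O(d+K)\).

We do not store \(\widehat z\). The first layer of \(\sR\) reads \(1-\widehat z/N^2\) directly as an affine function of \(\widehat m^2\), with coefficients in \([-1,1]\). All coefficients of the circuit are therefore bounded by \(\max\{\beta_*,\mu_{\max}^2,\log\pi_{\min}^{-1}\}\), and Lemma~\ref{lem:circuit} gives~\eqref{eq:new}.

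\emph{Error in the time coefficients.}
Fix \((\bm x,t)\), write \(m=m_t\) and \(r=r_t\), and let \(\lesssim\) hide constants depending only on \(T,\beta_*,\mu_{\max}\). The function \(e^{-a}\) is \(1\)-Lipschitz on \([0,\infty)\), so (a) and (b) give \(\widehat m\in[0,1]\) and \(|\widehat m-m|\lesssim1/n\). Both \(\widehat z\) and \(s_t^2\) are convex combinations of \(1\) and \(\sigma^2\). They lie in \([N^{-2},N^2]\), and \(|\widehat z-s_t^2|\lesssim N^2/n\). By (c),
\[
|\widehat r-r|\le\frac{|\widehat z\,\widehat r-1|}{\widehat z}+\frac{|\widehat z-s_t^2|}{\widehat z\,s_t^2}\lesssim\frac{N^6}n.
\]
Since \(r\le N^2\), it follows that
\begin{equation}
\label{eq:coefficients}
|\widehat r|\lesssim N^2,\qquad
|\widehat r\,\widehat m^i-rm^i|\lesssim N^6/n\quad(i=0,1,2).
\end{equation}

\emph{Error in the posterior weights.}
Put \(\theta=(1+\norm{\bm x}_2)/n\). By~\eqref{eq:coefficients}, \(|\widehat b_k-b_k|\lesssim N^6\theta\). Let \(w_k=\exp(b_k-\max_jb_j)\) and \(Z=\sum_kw_k\), so that \(Z\ge1\) and \(\bm\gamma=\bm w/Z\). By (b),
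\[
|\widehat w_k-w_k|\le\frac1n+2\max_j|\widehat b_j-b_j|\lesssim N^6\theta.
\]
All \(\widehat w_k\) lie in \([0,1]\), and one of them equals \(\sE(0)\ge1/2\). Thus \(\widehat Z\in[1/2,K]\), where (c) applies, and \(\norm{\widehat{\bm w}/\widehat Z}_1=1\). From the identity
\[
\widehat{\bm\gamma}-\bm\gamma
=\frac{\widehat{\bm w}}{\widehat Z}\Bigl(\widehat Z\,\sR(\widehat Z)-1+\frac{Z-\widehat Z}Z\Bigr)+\frac{\widehat{\bm w}-\bm w}Z
\]
and \(K\le N\), we obtain
\begin{equation}
\label{eq:posterior}
\norm{\widehat{\bm\gamma}-\bm\gamma}_1\le N^4/n+2\norm{\widehat{\bm w}-\bm w}_1\lesssim N^7\theta.
\end{equation}

\emph{Error in the score.}
Subtracting~\eqref{eq:score} from \(\widehat{\bm s}\) gives
\[
\widehat{\bm s}-\nabla_{\bm x}\log p_t
=\widehat r\,\widehat m\sum_k(\widehat\gamma_k-\gamma_k)\bm\mu_k
+(\widehat r\,\widehat m-rm)\sum_k\gamma_k\bm\mu_k-(\widehat r-r)\bm x.
\]
By~\eqref{eq:coefficients} and~\eqref{eq:posterior}, its norm is \(\lesssim N^9\theta\le N^{-3}(1+\norm{\bm x}_2)\). This proves~\eqref{eq:pointwise}.

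Finally, \(\bm X_t\) has the law of \(m_t\bm\mu_\kappa+s_t\bm\xi\), where \(\kappa\) is a random index and \(\bm\xi\) is an independent standard Gaussian vector. The norm of this vector is at most \(\mu_{\max}+N\sum_{i=1}^d|\xi_i|\). By Minkowski's inequality and \(d\le N\), the left side of~\eqref{eq:Lp} is at most
\[
CN^{-3}\bigl(1+\mu_{\max}+N^2\norm{\xi_1}_{L^p}\bigr)\le C_p/N\le C_p\,\varepsilon.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:few}}
\label{app:few}

We use Yarotsky's approximation of the square~\cite[proof of Proposition~2]{yarotsky}. If \(g(y)=1-|2y-1|\) and \(g^{\circ i}\) is its \(i\)-th iterate, then for every integer \(\lambda\ge1\),
\[
\Bigl|y-\sum_{i=1}^\lambda4^{-i}g^{\circ i}(y)-y^2\Bigr|\le4^{-\lambda-1}\qquad(0\le y\le1).
\]
Let \(H\ge1\). We have \(|y|=\max\{y,-y\}\) and
\[
uv=H^2\Bigl[\Bigl(\frac{|u+v|}{2H}\Bigr)^2-\Bigl(\frac{|u-v|}{2H}\Bigr)^2\Bigr].
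\]
Hence \(O(\lambda)\) layers of maxima, with \(O(1)\) gates each and coefficients \(O(H^2)\), approximate \(uv\) on \([-H,H]^2\) to within \(H^24^{-\lambda}\).

\begin{proof}[Proof of Proposition~\ref{prop:few}]
The error analysis in Appendix~\ref{app:completion} uses only properties (a)--(c) of \(\sP,\sE,\sR\). We construct functions with these properties from layers of maxima alone.

Take the circuits of Lemma~\ref{lem:scalar} with \(J+1\) in place of \(J\), which halves the three error bounds. Start the reciprocal recursion at \(h=N^{-4}\), so that it returns \(\sR/N^2\). On the stated domains, all gate values for \(\sE\) and \(\sR/N^2\) lie in \([0,1]\). Those for \(\sP\) are at most \(\beta_*e^T\) in absolute value, since \(|c_j|\le\beta_*/j!\). The first layers of \(\sE\) and \(\sR/N^2\) are computed exactly by maxima.

Replace every remaining product by the approximation above. Choose a constant \(H\) that bounds all factors whenever the errors in the preceding layer are at most \(1\). The largest error \(e_i\) in the \(i\)-th original layer satisfies \(e_0=0\) and, as long as \(e_i\le1\),
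\[
e_{i+1}\le C(e_i+4^{-\lambda}),\qquad C=C(T,\beta_*)\ge1.
\]
Choose \(\lambda=O(J)\) with \((2C)^{J+2}4^{-\lambda}\le1/(2n)\). By induction, \(e_i\le(2C)^i4^{-\lambda}\le1/(2n)\) in every layer. Now truncate the output of the exponential circuit to \([0,1]\), and multiply the output of the reciprocal circuit by \(N^2\). The three resulting functions satisfy (a)--(c).

They use \(O(J^2)\) layers of maxima, with bounded width and coefficients \(O(N^2)\). Only an absolute constant number of product layers remains in~\eqref{eq:network}. The count in Appendix~\ref{app:completion}, with \(J^2\) in place of \(J\), gives the stated bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:flow}}
\label{app:flow}

This is the standard convergence argument for Euler's method, carried out in \(L^p\). Constants may depend on \(p,\beta,T\) and the mixture, and \(\norm{\cdot}_{L^p}\) denotes the \(L^p\) norm of the Euclidean length.

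\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Every partial derivative satisfies \(\partial\gamma_k=\gamma_k(\partial b_k-\sum_j\gamma_j\partial b_j)\). Differentiating~\eqref{eq:score} therefore gives
\[
\norm{\bm v}_2+\norm{\partial_t\bm v}_2\le C(1+\norm{\bm x}_2),
\qquad
\nabla_{\bm x}\bm v=-\beta\bigl[(1-r_t)\bm I_d+r_t^2m_t^2\bm\Sigma\bigr],
\]
where \(\bm\Sigma\) is the covariance of the points \(\bm\mu_k\) under the weights \(\gamma_k\). A random variable confined to an interval of length \(D_0\) has variance at most \(D_0^2/4\). Hence \(\bm v(\cdot,t)\) is \(L(t)\)-Lipschitz, as shown in~\cite{gao}.

Let \(\bm U_t=\Phi_{t\leftarrow T}(\bm X_T)\), which has law \(p_t\). Its acceleration \(\partial_t\bm v+(\nabla_{\bm x}\bm v)\bm v\) is bounded in \(L^p\), uniformly in \(t\). Since \(h\le\varepsilon\), Taylor's formula with integral remainder gives
\begin{equation}
\label{eq:consistency}
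\norm{\bm U_{t_k}-\bm U_{t_{k-1}}+h\bm v(\bm U_{t_{k-1}},t_{k-1})}_{L^p}\le C\varepsilon^2.
\end{equation}
The laws \(p_t\) have uniformly Gaussian tails. For \(C'\) large enough, the Cauchy--Schwarz inequality therefore yields
\begin{equation}
\label{eq:clip}
\norm{\mathrm{Clip}_\rho(\bm U_t)-\bm U_t}_{L^p}
\le\norm{\bm U_t}_{L^{2p}}\,\mathbb P(\norm{\bm U_t}_2>\rho)^{1/(2p)}\le C\varepsilon^2.
\end{equation}

Put \(\bm Y_0=\bm X_T\), \(\bm Y_k=\Psi_k(\bm Y_{k-1})\) and \(e_k=\norm{\bm Y_k-\bm U_{t_k}}_{L^p}\). By~\eqref{eq:pointwise}, the score error at \((\bm Y_{k-1},t_{k-1})\) has \(L^p\) norm at most \(C\varepsilon(1+e_{k-1})\). Compare \(\bm Y_k\) with \(\mathrm{Clip}_\rho(\bm U_{t_k})\). Since \(\mathrm{Clip}_\rho\) is \(1\)-Lipschitz, \eqref{eq:consistency} and~\eqref{eq:clip} give
\[
e_k\le\bigl(1+hL(t_{k-1})+C\varepsilon^2\bigr)e_{k-1}+C\varepsilon^2,\qquad e_0=0.
\]
The function \(L\) is Lipschitz on \([0,T]\), so \(\sum_khL(t_{k-1})\le\Lambda_T+Ch\). Also \(M\varepsilon^2\le(T+1)\varepsilon\). Iterating the recursion gives \(e_M\le Ce^{\Lambda_T}\varepsilon\).
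\end{proof}

\end{document}
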